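# A Short Analysis of Fully Dynamic k-Center Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chan, Guerquin and Sozio gave a randomized algorithm that maintains a $(2+\epsilon)$-approximate $k$-center clustering while an oblivious adversary inserts and deletes points. They proved that its amortized update time is $O(k^2\log\delta/\epsilon)$, where $\delta$ is the aspect ratio, both in expectation and with an exponential tail bound.

We give a simpler, self-contained proof for the same algorithm. The number of points reclustered because of a center is at most the number of steps for which it served, plus a term whose mean is zero by symmetry. Adding over all centers gives the expected running time, and multiplying gives the tail bound. The resulting tail bound is stronger than the original one.

## 1 INTRODUCTION

A clustering of a changing data set must cope with the loss of any point, including a center on which most of the data depends. The algorithm FullyDynClust of Chan, Guerquin and Sozio [7] chooses its centers at random, so that an adversary who fixes the updates in advance seldom removes an expensive one. Their main result (Theorems 5.4 and 5.8 of [7]) bounds its running time in expectation and with high probability.

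The proof in [7] proceeds update by update. It pays for recently inserted points with a system of credits, and for the others by looking back to the moment when the deleted center was chosen. Concentration takes a second argument, which uses a filtration, stochastic domination by an auxiliary variable, an estimate of its moment generating function, and a union bound.

We instead look forward from each random choice. A center $c$ is drawn uniformly from a pool of candidates, and counting pairs shows that, on average, as many candidates outlive $c$ as are outlived by it. The first group may have to be reclustered. The second group takes the adversary one step per point to delete. Hence a center causes, on average, at most one reclustered point per step of its service, and each clustering has at most $k$ centers at a time. This single observation (Lemma 5.1) yields both running time bounds.

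Section 2 reviews earlier work and Section 3 fixes the model. Section 4 recalls the algorithm and proves its deterministic properties. The new argument is in Section 5, and Section 6 concludes.

## 2 RELATED WORK

The algorithm and its guarantees are due to [7], which builds on the threshold method of Hochbaum and Shmoys [9]. A journal version [6] adds a $(4+\epsilon)$-approximation that uses less memory. Our comparisons refer to the text of [7].

Bateni et al. [2] obtain ratio $2+\epsilon$ with expected amortized time $O((k+\log N)\log N\cdot\log\delta/\epsilon)$, where $N$ bounds the number of current points. Their algorithm is more involved and relies on the analysis of dynamic maximal independent sets in [3]. Their bound is better for large $k$, but it depends on $N$ and so does not imply the theorem of [7]. Other algorithms accept a larger constant ratio in exchange for low recourse [4] or for guarantees against adaptive adversaries [8].

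Our argument has several precedents. Charging a random choice to the *epoch* during which it survives comes from dynamic matching [1, 12], where a random mate outlasts about half of its sample. Epochs that are cut short need a separate charge there (see also [5]), whereas here one identity covers both kinds of epoch. Moretti et al. [11] also compare the points that outlive their center with those that do not. Their algorithm is told the deletion times and enforces a balance by reclustering. The product inequality in our tail bound is borrowed from Koufogiannakis and Young [10, proof of Lemma 1]. Finally, the distinction between points that arrived before and after a center was chosen is from [7].

Table 1 compares the two proofs. In it, $T$ is the number of updates, $\gamma=O(\log\delta/\epsilon)$ is the number of radius guesses, and $\lambda\ge2$.

| | Proof in [7] | This paper |
|---|---|---|
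| Expected time | credit scheme and a bound for each update (Lemmas 5.2, 5.3 there) | Lemma 5.1, added |
| Tail bound | domination and induction over updates (Lemmas 5.5–5.7 there), union bound | Lemma 5.1, multiplied |
| Probability of exceeding $O(\lambda\gamma k^2T)$ time | $\gamma k\,e^{-\Omega(\lambda T/N)}$ | $e^{-\lambda\gamma kT/(18N)}$ |

**Table 1: The two analyses of FullyDynClust.**

## 3 NOTATION AND DEFINITIONS

**Definition 3.1 ($k$-Center Clustering).** Let $X$ be a finite set of points with metric $d$. The *radius* of $S\subseteq X$ is $\max_{u\in X}\min_{c\in S}d(u,c)$. The goal is to find a set of at most $k$ points whose radius is as small as possible. We write $\mathrm{OPT}$ for this smallest radius.

**Adversarial Model.** The set $X$ starts empty. Each step $t=1,\dots,T$ inserts one point or deletes one current point, and a reinserted point counts as a new one. The sequence is unknown to the algorithm, but it is fixed before any random choice is made. We let $N$ be any upper bound on $|X|$ during these steps.

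As in the analysis of [7], all nonzero distances lie in a known range $[d_{\min},d_{\max}]$, and $\delta:=d_{\max}/d_{\min}$. Evaluating a distance and drawing a uniform index take constant time. Deletions and queries name a point by a pointer to its record.

## 4 ALGORITHM

This section restates FullyDynClust from [7]. We make two conventions explicit. An inserted point joins the *first* cluster that can take it, as in the static greedy procedure. Also, the guesses start low enough to cover the case $\mathrm{OPT}=0$.

### 4.1 Data Structure

Let $\Gamma$ consist of the guesses $\beta=(1+\epsilon/2)^j\,d_{\min}/4$ for $j=0,1,\dots$, up to the first one with $2\beta\ge d_{\max}$. Their number is
$$\gamma:=1+\lceil\log_{1+\epsilon/2}(2\delta)\rceil,$$
which is $O(\log\delta/\epsilon)$ under the usual conventions $\epsilon\le1$ and $\delta\ge2$.

For each $\beta\in\Gamma$ the algorithm stores centers $c_1,\dots,c_\kappa$ with $\kappa\le k$, and a partition of $X$ into clusters $C_1,\dots,C_\kappa$ and an unclustered set $U$. Initially all of these are empty. There are two invariants.

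- **(I1)** A point $u\in X$ lies in $C_i$ for the least $i$ with $d(u,c_i)\le2\beta$, and in $U$ if there is no such $i$. Moreover, $c_i\in C_i$ for all $i$.
- **(I2)** At the end of each step, $U=\emptyset$ or $\kappa=k$.

The sets are doubly linked lists. For each guess, a point records which set contains it and where.

### 4.2 Insertions and Deletions

Each update is passed to Algorithm 1 for every guess, in a fixed order. The output is the clustering of the smallest guess with $U=\emptyset$.

**Algorithm 1: Update for the guess $\beta$**

1. If $x$ is inserted, add it to the first $C_i$ with $d(x,c_i)\le2\beta$, or to $U$ if there is none.
2. If $x$ is deleted, remove it from its set. If $x$ was the center $c_i$, also move all of $C_i,\dots,C_\kappa$ into $U$ and set $\kappa\leftarrow i-1$.
3. While $U\neq\emptyset$ and $\kappa<k$: increase $\kappa$ by one, **draw** $c_\kappa$ uniformly from $U$, and move the points of $U$ within distance $2\beta$ of $c_\kappa$ into a new cluster $C_\kappa$.

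When a center is deleted, we say that all the points in $U$ at the end of line 2 are *reclustered*. Let $R$ be the total number of reclustered points, counted with multiplicity over all steps and guesses.

### 4.3 Deterministic Guarantees

**Lemma 4.1.** *In every execution, the output after each step has radius at most $(2+\epsilon)\mathrm{OPT}$, and the space used is $O(\gamma N)$. The cluster $C$ of a given point can be identified in time $O(1)$ and listed in time $O(|C|)$. The total update time is at most $Ak(\gamma T+R)$ for an absolute constant $A$.*

*Proof.* Lines 1 and 2 and each iteration of line 3 preserve (I1), and (I2) is the exit condition of line 3. The largest guess has $U=\emptyset$, since any center covers all points. Let $\beta$ be the guess used for the output, whose radius is then at most $2\beta$.

If $\beta$ is the first guess, then $2\beta<d_{\min}$ and the radius is $0$. Otherwise the preceding guess $\beta'$ has $k$ centers and an unclustered point. By (I1), these $k+1$ points are pairwise more than $2\beta'$ apart. Two of them have the same nearest optimal center, so $\beta'<\mathrm{OPT}$ and $2\beta=(2+\epsilon)\beta'<(2+\epsilon)\mathrm{OPT}$.

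We locate the output guess in time $O(\gamma)$ after each step, and the lists then give the space and query bounds. Deleting a center and reclustering $r$ points takes time $O(k+kr)$, because line 3 scans $U$ at most $k$ times. Every other update takes time $O(k)$ per guess, because by (I2) it reaches line 3 with $\kappa=k$ or $|U|\le1$. □

## 5 AMORTIZED ANALYSIS

It remains to bound $R$. We compare it with
$$M:=\gamma kT.$$

### 5.1 Warmup: A Single Center

Suppose that a center is drawn from $m$ points, which are then deleted in a fixed order. If the center is the $j$-th to go, it survives $j-1$ deletions and leaves $m-j$ points to be reclustered. Since $j$ is uniform, these two numbers have the same mean. In general, new points may arrive, and the center may lose its place early because a preceding center is deleted. We now show that the comparison survives both changes.

### 5.2 Arbitrary Insertions and Deletions

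Let $\tau(u)$ be the step at which the point $u$ is deleted, or $T+1$ if there is none. These numbers are not random.

**Epochs.** Consider a draw, made in step $s$ for a guess $\beta$, that chooses $c$ as the $i$-th center. Its *pool* $P$ is the set $U$ from which $c$ is drawn. Its *deadline* is
$$h:=\min\{T+1,\ \tau(c_1),\dots,\tau(c_{i-1})\}.$$
The first $i$ centers stay in place exactly until one of them is deleted. Thus, with $s':=\min\{h,\tau(c)\}$, this draw occupies position $i$ at the end of steps $s,\dots,s'-1$. These steps form its *epoch*, which has length $\ell:=s'-s\ge1$.

If $\tau(c)<h$, the epoch is ended by the deletion of $c$ itself, and we let $r$ be the number of points this deletion reclusters for $\beta$. Otherwise we let $r:=0$.

Each deletion of a center is counted by exactly one draw. Also, for each of the $\gamma k$ pairs $(\beta,i)$, the epochs are disjoint subsets of $\{1,\dots,T\}$. Summing over all draws therefore gives
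$$\sum r=R\qquad\text{and}\qquad\sum\ell\le M.\tag{1}$$

For $u,v\in P$, write $u\prec v$ if $\tau(u)<\min\{h,\tau(v)\}$, that is, if $u$ is deleted before both $v$ and the deadline. Define
$$a:=|\{u\in P: c\prec u\}|,\qquad b:=|\{u\in P: u\prec c\}|.$$
Both numbers lie between $0$ and $N$.

**Lemma 5.1 (One Draw).** *Every draw satisfies $b\le\ell$ and $r\le a+(\ell-b)$. Conditioned on the outcomes of all earlier draws, $a-b$ has mean zero.*

*Proof.* Fewer than $\ell$ steps lie strictly between $s$ and $s'$, and $b$ of them delete points of $P$. Hence $b\le\ell$, and at most $\ell-b$ of these steps are insertions.

To bound $r$ we may assume $\tau(c)<h$. A point reclustered at the deletion of $c$ outlives $c$, and by (I1) it is farther than $2\beta$ from $c_1,\dots,c_{i-1}$. If it was present at the draw, it therefore belonged to $P$ and is counted by $a$. Otherwise it came from one of those insertions. So $r\le a+(\ell-b)$.

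The earlier draws determine $P$ and $h$, and hence the relation $\prec$, while $c$ is uniform in $P$. Thus $a$ and $b$ both have conditional mean
$$\frac{|\{(u,v)\in P\times P: u\prec v\}|}{|P|}.\qquad\square$$

Number the draws of all guesses in the order in which they are made. By (1) there are at most $M$ of them, and we append dummy draws with $a=b=r=\ell=0$ to have exactly $M$. Let $D_j:=a_j-b_j$. The first $j-1$ draws determine $D_1,\dots,D_{j-1}$ and whether draw $j$ is a dummy. Lemma 5.1 therefore gives
$$\mathbb E[D_j\mid D_1,\dots,D_{j-1}]=0.\tag{2}$$

**Theorem 5.2 (Theorem 5.4 of [7]).** *For every $\epsilon>0$ and every fixed sequence of $T$ updates, FullyDynClust maintains a $(2+\epsilon)$-approximate $k$-center clustering in expected total time $O(\gamma k^2T)$ and space $O(\gamma N)$. Cluster membership is tested in time $O(1)$, and the cluster $C$ of a given point is listed in time $O(|C|)$.*

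*Proof.* Lemma 5.1 and (1) give $R\le M+\sum_jD_j$, so $\mathbb E[R]\le M=\gamma kT$ by (2). Now apply Lemma 4.1. □

**High Probability Bound.** We now multiply over the draws instead of adding.

**Theorem 5.3 (Theorem 5.8 of [7], strengthened).** *In the setting of Theorem 5.2, for every $\lambda\ge2$, the total time exceeds $2A\lambda\gamma k^2T$ with probability at most $e^{-\lambda\gamma kT/(18N)}$. The approximation and space guarantees hold in every execution.*

*Proof.* By convexity, $(3/2)^z\le1+z/2$ and $2^{-z}\le1-z/2$ for $z\in[0,1]$. By Lemma 5.1, every draw thus satisfies
$$\left(\tfrac32\right)^{r/N}\le\left(\tfrac32\right)^{a/N}2^{(\ell-b)/N}\le2^{\ell/N}\Big(1+\frac a{2N}\Big)\Big(1-\frac b{2N}\Big)\le2^{\ell/N}\Big(1+\frac{a-b}{2N}\Big).$$
Multiplying these inequalities and using (1), we get
$$\left(\tfrac32\right)^{R/N}\le2^{M/N}\prod_{j=1}^M\Big(1+\frac{D_j}{2N}\Big).$$
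The product has mean $1$, by applying (2) for $j=M,\dots,1$ in turn. Markov's inequality and $2\le2^{\lambda/2}$ now give
$$\Pr[R\ge\lambda M]\le\Big(2\left(\tfrac23\right)^\lambda\Big)^{M/N}\le\left(\tfrac89\right)^{\lambda M/(2N)}\le e^{-\lambda M/(18N)}.$$
When $R<\lambda M$, Lemma 4.1 bounds the time by $Ak(\gamma T+\lambda M)\le2A\lambda\gamma k^2T$. The same lemma gives the remaining guarantees. □

Since $\gamma k\ge1$, this implies the bound $\gamma k\,e^{-\Omega(\lambda T/N)}$ of [7]. It is also informative for short sequences: taking $N$ to be the largest size of $X$, we have $T\ge N$, so the probability is always at most $e^{-\lambda\gamma k/18}$.

## 6 CONCLUSION AND FUTURE WORK

We derived both running time guarantees of FullyDynClust from one count of ordered pairs. The uniformity of a center is used only at the moment it is drawn, so the proof never has to ask what the later execution reveals about it. As the algorithm is unchanged, we refer to [7] for experiments.

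It would be interesting to find an equally short analysis of a $(2+\epsilon)$-approximation whose update time is nearly linear in $k$, such as that of [2].
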